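\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}

\title{Approximating the exponential of a matrix to order $n$\\ with $o(\sqrt n)$ matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a polynomial that agrees with the exponential to order $n$ and can be evaluated at a matrix with $O(\sqrt{n/\log\log n})$ matrix products and no inversions. Thus $k$ products suffice for an order proportional to $k^2\log\log k$, whereas a generic power series cannot be matched beyond order $(k+1)^2$. The scheme is explicit and has rational coefficients. The polynomial has degree larger than $n$, so it is not the Taylor polynomial itself. In exact arithmetic, however, it meets any backward error tolerance $u\le1$ whenever the usual norm criterion certifies this for the Taylor polynomial of degree $n$. The improvement concerns large $n$, and not the low orders used in double precision.
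\end{abstract}

\section{Introduction}

Matrix exponentials are a basic ingredient in the numerical solution of differential equations, and many ways of computing them have been studied \cite{moler}. For a dense matrix $A\in\C^{N\times N}$ the usual choice is scaling and squaring \cite{higham}: a Pad\'e or Taylor approximant is evaluated at $A/2^s$, and the result is squared $s$ times. Matrix products dominate the work, which raises the question of how high an order a given number of them can deliver.

To make this precise, a \emph{scheme with $k$ products} is a sequence
\begin{equation}\label{scheme}
\begin{aligned}
 &A_{-1}=I,\qquad A_0=A,\qquad
 A_i=\Big(\sum_{j<i}a_{ij}A_j\Big)\Big(\sum_{j<i}b_{ij}A_j\Big),\quad i=1,\dots,k,\\
 &P(A)=\sum_{j\le k}c_jA_j,
\end{aligned}
\end{equation}
whose scalar coefficients do not depend on $A$. Linear combinations are not counted. All the $A_i$ are polynomials in $A$, so we may replace $A$ by a scalar variable. The scheme has \emph{order $n$} if $P(x)=e^x+O(x^{n+1})$, that is, if the expansion of $P$ begins with the Taylor polynomial $T_n(x)=\sum_{j=0}^n x^j/j!$.

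The Paterson--Stockmeyer (PS) rule \cite{ps} evaluates any polynomial of degree at most $n$ with
\begin{equation}\label{ps}
 b+\lceil n/b\rceil-2\le 2\sqrt n\quad\text{products},\qquad b=\lceil\sqrt n\,\rceil .
\end{equation}
Bader, Blanes and Casas \cite{bbc} improved on this rule for the exponential. They obtained $T_8$, $T_{12}$, $T_{18}$ and $T_{22}$ with $3$, $4$, $5$ and $6$ products, respectively. Related formulas for general polynomials are due to Sastre \cite{sastre}. Sastre, Ib\'a\~nez and Defez \cite{sid} reached orders $15$, $21$, $24$ and $30$ with $4$, $5$, $6$ and $7$ products. In the first two cases they allow the degree of $P$ to exceed its order, as we shall do. Jarlebring and Lorentzon \cite{jl} studied the set of all polynomials \eqref{scheme} and gave computational evidence for degree $30$ with six products. The recent procedure of \cite{isad} saves two products over \eqref{ps} for every $n\ge30$, provided that a nonlinear system can be solved. For large $n$, the preconditioned algorithm of \cite{ps}, which builds on that of Rabin and Winograd \cite{rw}, needs $\sqrt{2n}+O(\log n)$ products. A further constant factor can be gained from parity, by summing the series of $\sinh$ and recovering the exponential through a square root \cite{bz,johansson}.

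All these counts are at least of order $\sqrt n$, and for a method that applies to arbitrary series this is unavoidable \cite{ps}. Indeed, multiples of $I$ can be removed from the factors in \eqref{scheme}, since they only add linear combinations of earlier terms. This leaves $k(k+1)+k+2=(k+1)^2+1$ parameters, on which the coefficients of $P$ depend polynomially. Matching the first $n+1$ coefficients of a generic series therefore requires
\begin{equation}\label{generic}
 k\ge\sqrt n-1 .
\end{equation}

Our purpose is to show that the exponential falls below this bound by an unbounded factor. We write $\varphi$ for Euler's totient function, $\mu$ for the M\"obius function and $\gamma$ for Euler's constant.

\begin{theorem}\label{main}
Let $n\ge6$, and let $r$ be a squarefree integer with $2\le r\le n$. There is a polynomial $P_{n,r}$ with the following properties.
\begin{enumerate}
\item[(i)] $P_{n,r}(x)=e^x+O(x^{n+1})$.
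\item[(ii)] $P_{n,r}$ is evaluated by a scheme \eqref{scheme} with rational coefficients and at most
\begin{equation}\label{cost}
 C(n,r)=\sqrt{2n\,\frac{\varphi(r)}{r}}+4n^{1/4}+\big(\varphi(r)+4\big)\log_2n+4r+5
\end{equation}
products.
\item[(iii)] If $\|A\|\le n+1$ in a submultiplicative norm, then $P_{n,r}(A)=e^{A+E}$, where $E$ commutes with $A$ and
\[
 \|E\|\le\frac{\|A\|^{n+1}}{(n+1)!}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{asym}
As $n\to\infty$, order $n$ is attained with at most
\[
 \big(\sqrt{2e^{-\gamma}}+o(1)\big)\sqrt{\frac{n}{\log\log n}}
\]
products, where $\sqrt{2e^{-\gamma}}=1.059\ldots$. As $k\to\infty$, there are schemes with at most $k$ products and order at least $(e^{\gamma}/2-o(1))\,k^2\log\log k$.
\end{corollary}

To our knowledge, no bound $o(\sqrt n)$ was previously known. By \eqref{generic}, no improvement in the evaluation of general polynomials could yield one.

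The construction rests on a change of variable. Delete from the logarithmic series every term whose exponent has a factor in common with $r$. Only a fraction $\varphi(r)/r$ of the terms remain, and yet the exponential of $r$ times this series is a rational function. We thus know the exponential along a sparse series. A cheap approximation to the inverse of that series, followed by one correction, then gives the exponential of the argument we want.

Several ingredients have earlier sources. The identity for the sparse series is the classical one behind the Artin--Hasse exponential \cite[Ch.~IV]{koblitz}. Correcting an approximate exponential by means of a logarithm goes back to Brent \cite{brent-zero}. Costa and Harvey \cite{ch} gained a factor $\sqrt{\log\log N}$ in deterministic factorization of an integer $N$ by skipping multiples of small primes. Enge, Hart and Johansson \cite{ehj} accelerated the PS rule for theta series, whose exponents lie in few residue classes from the outset. What is new here is the reduction of the exponential, whose series is dense, to a series of that kind at negligible cost.

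\section{A recursive algorithm for several polynomials}

We shall have to evaluate many polynomials at the same argument. The preconditioned PS algorithm \cite{ps,rw} allows them to share one table of powers, so that the leading cost depends only on the total number of coefficients. We include the proof in order to have an explicit count.

\begin{lemma}\label{several}
Any $\sigma\ge1$ polynomials in $z$ with rational coefficients and degree at most $D\ge1$ can be evaluated together, using rational constants, with at most
\[
 \sqrt{2\sigma D}+\frac\sigma2+(\sigma+1)\log_2D
\]
products.
\end{lemma}

\begin{proof}
Put $b=\lceil\sqrt{\sigma D/2}\,\rceil$ and $\ell=\lceil D/b\rceil\le D$. We first compute $z^2,\dots,z^b$ and the powers $z^{hb}$, where $h$ runs over the powers of two with $2\le h\le\ell$. This takes at most $b-1+\log_2\ell$ products, after which every polynomial of degree at most $b$ is free. In the rest of the proof, $h$ denotes such a power of two.

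We claim that a monic polynomial of degree $(h-1)b$ takes at most $h/2-1$ further products. This is clear for $h=2$. Suppose that it holds for $h$, that $2h\le\ell$, and that $p$ is monic of degree $(2h-1)b$. Write $p=z^{hb}q+w$, with $q$ monic of degree $(h-1)b$ and $\deg w<hb$. Euclidean division gives
\[
 w-z^{(h-1)b}=c\,q+\tilde w,\qquad \deg c<b,\quad \deg\tilde w<(h-1)b,
\]
and hence
\[
 p=(z^{hb}+c)\,q+(z^{(h-1)b}+\tilde w).
\]
Both $q$ and the last bracket are monic of degree $(h-1)b$. So $p$ takes at most $2(h/2-1)+1=h-1$ products, which proves the claim. A monic polynomial of degree $hb$ is $z^b$ times a monic polynomial of degree $(h-1)b$, plus terms of degree less than $b$. It therefore takes at most $h/2$ products.

Now let $f$ be any polynomial of degree at most $\lambda b$, where $\lambda$ is an integer with $0\le\lambda\le\ell$. If $\lambda\le1$, then $f$ is free. Otherwise let $h$ be the largest power of two not exceeding $\lambda$, and write
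\[
 f=z^{hb}f_1+(z^{hb}+f_0),\qquad \deg f_0<hb,\quad \deg f_1\le(\lambda-h)b .
\]
With $h/2+1$ products the problem is reduced to $f_1$. Running through the binary expansion of $\ell$, we find that each of the given polynomials takes at most $\ell/2+\log_2\ell$ products. The total is at most
\[
 b-1+\frac{\sigma\ell}{2}+(\sigma+1)\log_2\ell .
\]
Since $b-1\le\sqrt{\sigma D/2}$ and $\sigma\ell/2\le\sqrt{\sigma D/2}+\sigma/2$, the stated bound follows. All divisions were carried out on rational polynomials, so the constants are rational.
\end{proof}

\section{A sieved algorithm for the matrix exponential}

Let $n$ and $r$ be as in Theorem~\ref{main}, and consider the series
\[
 R(y)=\sum_{\substack{j\ge1\\ \gcd(j,r)=1}}\frac{y^j}{j},\qquad |y|<1 .
\]
The sum $\sum_{d\mid\gcd(j,r)}\mu(d)$ equals $1$ if $\gcd(j,r)=1$ and $0$ otherwise. Comparing coefficients, we get
\[
 R(y)=-\sum_{d\mid r}\frac{\mu(d)}{d}\log(1-y^d),
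\]
and consequently
\begin{equation}\label{key}
 e^{rR(y)}=\frac{U(y)}{V(y)},\qquad
 U(y)=\prod_{\substack{d\mid r\\ \mu(d)=-1}}(1-y^d)^{r/d},\qquad
 V(y)=\prod_{\substack{d\mid r\\ \mu(d)=1}}(1-y^d)^{r/d}.
\end{equation}
For $r=2$ this reads $e^{2\operatorname{artanh}y}=(1+y)/(1-y)$. For $r=6$ only a third of the terms survive:
\[
 \exp\Big(6\Big(y+\frac{y^5}{5}+\frac{y^7}{7}+\frac{y^{11}}{11}+\cdots\Big)\Big)
 =\frac{(1-y^2)^3(1-y^3)^2}{(1-y)^6(1-y^6)} .
\]

Since $R(y)=y+O(y^2)$, there is an inverse series $S(\xi)=\xi+O(\xi^2)$, with rational coefficients, such that $R(S(\xi))=\xi$. Let $R_n$ and $S_m$ denote the truncations of $R$ and $S$ at degrees $n$ and $m$, and set
\[
 m=\lfloor\sqrt n\rfloor,\qquad t=\lfloor\log_2n\rfloor+1,\qquad s=t+7 .
\]
Notice that $(m+1)^2\ge n+1$ and $2^t\ge n+1$. The algorithm is the sequence
\begin{equation}\label{alg}
\begin{aligned}
 y&=S_m(x/r),\\
 \delta&=x-rR_n(y),\\
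 v&=1-V(y),\\
 W&=(1+v)(1+v^2)(1+v^4)\cdots(1+v^{2^{t-1}}),\\
 Q(x)&=U(y)\,W\,T_m(\delta),
\end{aligned}
\end{equation}
combined with $s$ steps of scaling and squaring:
\begin{equation}\label{final}
 P_{n,r}(x)=Q(x/2^s)^{2^s}.
\end{equation}
The squarings are needed only for part (iii) of the theorem.

\paragraph{Order: proof of Theorem~\ref{main}(i).}
We have $V(y)W=(1-v)W=1-v^{2^t}$ and $x=rR_n(y)+\delta$. For $x$ near $0$, identity \eqref{key} then gives
\begin{equation}\label{three}
 e^{-x}Q(x)=e^{r(R(y)-R_n(y))}\cdot\big(1-v^{2^t}\big)\cdot e^{-\delta}T_m(\delta).
\end{equation}
Both $y$ and $v$ are $O(x)$, so the first two factors are $1+O(x^{n+1})$. Next, $y=S(x/r)+O(x^{m+1})$ and $m\le n$. Hence $rR_n(y)=x+O(x^{m+1})$, that is, $\delta=O(x^{m+1})$. The third factor is therefore
\[
 1+O(\delta^{m+1})=1+O\big(x^{(m+1)^2}\big)=1+O(x^{n+1}).
\]
Thus $Q$ has order $n$, and so has $P_{n,r}$. \qed

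\paragraph{Number of products: proof of Theorem~\ref{main}(ii).}
The only polynomial of high degree with many coefficients in \eqref{alg} is $R_n$. We split it by residue classes:
\begin{equation}\label{split}
 R_n(y)=\sum_{\substack{1\le a<r\\ \gcd(a,r)=1}}y^af_a(y^r),\qquad
 f_a(z)=\sum_{\substack{i\ge0\\ a+ri\le n}}\frac{z^i}{a+ri}.
\end{equation}
There are $\varphi(r)$ polynomials $f_a$, each of degree at most $\lfloor n/r\rfloor$, and Lemma~\ref{several} applies to them with $z=y^r$.

Each factor $(1-y^d)^{r/d}$ in \eqref{key} has degree $r$, so it is a linear combination of $1,y,\dots,y^r$. There are at most $r$ such factors, and each of $U$ and $V$ contains at least one. Hence $U$ and $V$ together need at most $r-2$ products once these powers are known. The polynomial $W$ needs $t-1$ squarings and $t-1$ other products. For $S_m$ and $T_m$ we use \eqref{ps}.

The counts are listed in Table~\ref{steps}. Their sum is
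\[
 \sqrt{2n\varphi(r)/r}+4n^{1/4}+(\varphi(r)+4)\log_2n+2r+\tfrac32\varphi(r)+7,
\]
which is at most $C(n,r)$ because $\varphi(r)\le r-1$. All the constants used are rational. \qed

\begin{table}[ht]\centering
\caption{\label{steps}Upper bounds for the number of products in each step of \eqref{alg}--\eqref{final}.}
\smallskip
\begin{tabular}{ll}
\toprule
Step & Products\\
\midrule
$y=S_m(x/r)$ & $2n^{1/4}$\\
$y^2,\dots,y^r$ & $r-1$\\
all $f_a(y^r)$ & $\sqrt{2n\varphi(r)/r}+\varphi(r)/2+(\varphi(r)+1)\log_2n$\\
$R_n(y)$ from \eqref{split} & $\varphi(r)$\\
$U(y)$ and $V(y)$ & $r-2$\\
$W$ & $2\log_2n$\\
$T_m(\delta)$ & $2n^{1/4}$\\
$Q$ & $2$\\
final squarings & $\log_2n+8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Performance and backward error}

The degree of $P_{n,r}$ is much larger than $n$, so we must check that its additional terms do no harm. After that we choose $r$ and compare the cost with the earlier bounds.

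\paragraph{Backward error.}
The main point is that $Q$ is well behaved on a disc that depends neither on $n$ nor on $r$.

\begin{lemma}\label{disc}
On the disc $|x|\le1/64$ we have $Q(x)=e^{x+\psi(x)}$, where $\psi$ is holomorphic, $\psi(x)=O(x^{n+1})$ and $|\psi(x)|\le1/2$.
\end{lemma}

\begin{proof}
On the circle $|y|=1/2$ we have $|R(y)-y|\le\log2-1/2<1/5$. By Rouch\'e's theorem, for $|\xi|<3/10$ the equation $R(y)=\xi$ has exactly one root in $|y|<1/2$, and this root is simple. It therefore depends holomorphically on $\xi$ and equals $S(\xi)$. Cauchy's estimate on $|\xi|=1/4$ bounds the coefficient of $\xi^j$ in $S$ by $4^j/2$.

Let $|x|\le1/64$. Since $r\ge2$, the quantity $y=S_m(x/r)$ satisfies
\[
 |y|\le\frac12\sum_{j\ge1}\Big(\frac1{16r}\Big)^j\le\frac1{31r}\le\frac1{62},
\]
and so
\[
 \Lambda:=r\sum_{j\ge1}\frac{|y|^j}{j}\le\frac{r|y|}{1-|y|}\le\frac2{61}<\frac1{30}.
\]
Both $|rR_n(y)|$ and $|r(R(y)-R_n(y))|$ are at most $\Lambda$. It follows that
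\begin{align*}
 |v|&\le\prod_{d\mid r}(1+|y|^d)^{r/d}-1\le e^{\Lambda}-1<\frac1{20},\\
 |\delta|&\le\frac1{64}+\Lambda<\frac1{20},\\
 |e^{-\delta}T_m(\delta)-1|&\le e^{|\delta|}\big(e^{|\delta|}-1\big)<\frac1{10}.
\end{align*}
In particular, \eqref{three} holds on the whole disc, and we may define, with principal logarithms,
\[
 \psi(x)=r\big(R(y)-R_n(y)\big)+\log\big(1-v^{2^t}\big)+\log\big(e^{-\delta}T_m(\delta)\big).
\]
Each summand is $O(x^{n+1})$, by the proof of part (i). As $|\log(1+w)|\le2|w|$ for $|w|\le1/2$, we obtain $|\psi|\le\frac1{30}+\frac1{10}+\frac15<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Put $\tau=2^s/64=2^{t+1}$, so that $\tau\ge2(n+1)$. By Lemma~\ref{disc}, on the disc $|x|\le\tau$ we have
\[
 P_{n,r}(x)=e^{x+\Psi(x)},\qquad \Psi(x)=2^s\psi(x/2^s)=\sum_{j>n}\Psi_jx^j,\qquad |\Psi(x)|\le32\tau .
\]
Hence $|\Psi_j|\le32\,\tau^{1-j}$. If $\|A\|\le n+1\le\tau/2$, the series $E=\Psi(A)$ converges, commutes with $A$ and satisfies $P_{n,r}(A)=e^{A+E}$. Moreover,
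\[
 \|E\|\le32\,\tau\sum_{j>n}\Big(\frac{\|A\|}{\tau}\Big)^j\le\frac{64\,\|A\|^{n+1}}{\tau^n}.
\]
Finally, $\tau^n\ge2^n(n+1)^n\ge64\,(n+1)!$ for $n\ge6$.
\end{proof}

We can now compare $P_{n,r}$ with $T_n$. Write $\log(e^{-x}T_n(x))=\sum_{j>n}\beta_jx^j$. The criterion used in \cite{higham,bbc} accepts $T_n$ for a tolerance $u$ when $\|A\|\le\theta_n(u)$, where $\theta_n(u)$ is the largest $\theta$ with $\sum_{j>n}|\beta_j|\theta^{j-1}\le u$. Since $\beta_{n+1}=-1/(n+1)!$, we have $\theta_n(u)^n\le u\,(n+1)!$. For $u\le1$ this implies $\theta_n(u)\le n+1$, and part (iii) gives
\[
 \|A\|\le\theta_n(u)\quad\Longrightarrow\quad P_{n,r}(A)=e^{A+E}\ \text{ with }\ \|E\|\le u\|A\| .
\]
In exact arithmetic, $P_{n,r}$ can therefore replace $T_n$ wherever this criterion accepts $T_n$.

\paragraph{Choice of $r$.}
We use two classical facts \cite[Theorems 415 and 429]{hw}. The product of the primes $p\le w$ is at most $4^w$, and $\prod_{p\le w}(1-1/p)\sim e^{-\gamma}/\log w$ as $w\to\infty$.

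\begin{proof}[Proof of Corollary~\ref{asym}]
For $n\ge2^{20}$, let $r$ be the product of the primes up to $w=\frac1{10}\log_2n$. Then $2\le r\le n^{1/5}$, so all the terms of \eqref{cost} after the first are $O(n^{1/4})$. Also $\varphi(r)/r\sim e^{-\gamma}/\log\log n$, which gives the first statement.

For the second, fix $0<\varepsilon<1$ and take $n=\lfloor(1-\varepsilon)(e^\gamma/2)k^2\log\log k\rfloor$. Then $\log\log n\sim\log\log k$, and the number of products is at most $(\sqrt{1-\varepsilon}+o(1))k$. This is less than $k$ when $k$ is large.
\end{proof}

A fixed modulus is already enough to pass the generic bound. We have
\[
 C(n,6)=\sqrt{2n/3}+4n^{1/4}+6\log_2n+29,
\]
and $(C(n,6)+1)/\sqrt n$ is decreasing for $n\ge8$. Evaluation at $n=2^{18}$ and $n=2^{22}$ shows that $C(n,6)<\sqrt{2n}$ for all $n\ge2^{18}$, and that $C(n,6)<\sqrt n-1$ for all $n\ge2^{22}$. Further values are given in Table~\ref{compare}.

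\begin{table}[ht]\centering
\caption{\label{compare}Number of products for order $n$, rounded down.}
\smallskip
\begin{tabular}{lrrrr}
\toprule
$n$ & $2^{18}$ & $2^{22}$ & $2^{24}$ & $2^{32}$\\
\midrule
Leading term $\sqrt{2n}$ of preconditioned PS & 724 & 2896 & 5792 & 92681\\
Lower bound \eqref{generic} for generic series & 511 & 2047 & 4095 & 65535\\
\midrule
Upper bound $C(n,r)$ for the exponential & 645 & 2014 & 3660 & 47843\\
Modulus $r$ & 6 & 6 & 30 & 210\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other changes of variable.}
One may ask whether a rational function other than $U/V$ could have a logarithm occupying fewer residue classes modulo $r$. It cannot.

\begin{proposition}\label{limit}
Let $G\in\C(y)$ satisfy $G(0)=1$ and $G'(0)\ne0$, and write $\log G(y)=\sum_{j\ge1}g_jy^j$. If $r\ge2$ and $\gcd(a,r)=1$, then $g_j\ne0$ for infinitely many $j\equiv a\pmod r$.
\end{proposition}

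\begin{proof}
Write $G(y)=\prod_i(1-\alpha_iy)^{\nu_i}$ with distinct nonzero $\alpha_i$ and integers $\nu_i$, so that $jg_j=-\sum_i\nu_i\alpha_i^j$. Suppose that $g_j=0$ for all large $j\equiv a\pmod r$. Group the indices $i$ according to the value of $\alpha_i^r$. Geometric sequences with distinct nonzero ratios are linearly independent, so $\sum_{i\in J}\nu_i\alpha_i^a=0$ for each group $J$.

Within a group write $\alpha_i=\alpha\zeta_i$, with $\alpha$ fixed and $\zeta_i^r=1$. Then $\sum_{i\in J}\nu_i\zeta_i^a=0$. Since $\gcd(a,r)=1$, the map $\zeta\mapsto\zeta^a$ on the $r$th roots of unity extends to an automorphism of the cyclotomic field. Applying its inverse gives $\sum_{i\in J}\nu_i\zeta_i=0$. Multiplying by $\alpha$ and summing over the groups, we obtain $G'(0)=-\sum_i\nu_i\alpha_i=0$, a contradiction.
\end{proof}

Since $\liminf_{r\to\infty}\varphi(r)\log\log r/r=e^{-\gamma}$ \cite[Theorem 328]{hw}, no rational change of variable with a modulus $r\le n$ leaves an asymptotically smaller proportion of classes than the one used in Corollary~\ref{asym}. This is a limitation of the construction, and not a lower bound for arbitrary schemes.

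\section{Concluding remarks}

The same saving is available for other elementary functions. For the logarithm, let $y$ be the truncation at degree $m$ of the series $S(\log(1+x)/r)$, so that $U(y)/V(y)=(1+x)(1+O(x^{m+1}))$. Form $W$ as in \eqref{alg}, but from $v=1-(1+x)V(y)$, and put $w=U(y)W-1$. Then
\[
 1+w=\frac{e^{rR(y)}}{1+x}\big(1+O(x^{n+1})\big),\qquad w=O(x^{m+1}),
\]
and hence
\[
 \log(1+x)=rR_n(y)+\sum_{j=1}^m\frac{(-w)^j}{j}+O(x^{n+1}).
\]
The counts of Table~\ref{steps} apply again, without the final squarings. Substituting $\alpha$ times this approximation into $P_{n,r}$ gives $(1+x)^\alpha$ to order $n$ for any scalar $\alpha$. The real and imaginary parts of the polynomial $P_{n,r}(ix)$ give $\cos x$ and $\sin x$ to order $n$, each complex product being replaced by three real ones. In every case $O(\sqrt{n/\log\log n})$ products suffice. If $A^{n+1}=0$, all these formulas are exact. In particular, the exponential of a strictly triangular $N\times N$ matrix is obtained exactly with $O(\sqrt{N/\log\log N})$ matrix products.

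The scope of the result should be kept in mind. It does not improve the schemes with three to seven products that are used in single and double precision, and we have not analysed rounding errors. It also concerns the order of approximation, that is, exact agreement of Taylor coefficients. If only a very small tolerance is prescribed, other strategies are asymptotically cheaper, such as heavier scaling or, for scalar arguments, the arithmetic--geometric mean \cite{brent-agm,bz}.

Two questions remain open. We do not know whether $T_n$ itself, with no terms of higher degree, can be evaluated with $o(\sqrt n)$ products. Nor do we know whether order $n$ can be reached with $O(n^{1/2-\varepsilon})$ products for some $\varepsilon>0$. The only lower bound we have for the exponential is $k\ge\log_2n$, which follows from the degree.

\begin{thebibliography}{99}\small

\bibitem{bbc} P.~Bader, S.~Blanes and F.~Casas, An improved algorithm to compute the exponential of a matrix, arXiv:1710.10989 (2017).

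\bibitem{brent-zero} R.~P.~Brent, Multiple-precision zero-finding methods and the complexity of elementary function evaluation, in \emph{Analytic Computational Complexity}, Academic Press, 1976, 151--176; arXiv:1004.3412.

\bibitem{brent-agm} R.~P.~Brent, Fast multiple-precision evaluation of elementary functions, \emph{J. ACM} 23 (1976), 242--251.

\bibitem{bz} R.~P.~Brent and P.~Zimmermann, \emph{Modern Computer Arithmetic}, Cambridge University Press, 2010.

\bibitem{ch} E.~Costa and D.~Harvey, Faster deterministic integer factorization, \emph{Math. Comp.} 83 (2014), 339--345.

\bibitem{ehj} A.~Enge, W.~Hart and F.~Johansson, Short addition sequences for theta functions, \emph{J. Integer Seq.} 21 (2018), Article 18.2.4.

\bibitem{hw} G.~H.~Hardy and E.~M.~Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed., Oxford University Press, 2008.

\bibitem{higham} N.~J.~Higham, The scaling and squaring method for the matrix exponential revisited, \emph{SIAM J. Matrix Anal. Appl.} 26 (2005), 1179--1193.

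\bibitem{isad} J.~Ib\'a\~nez, J.~Sastre, J.~M.~Alonso and E.~Defez, A MATLAB tool for generating stable matrix polynomial evaluation schemes with two-product savings, arXiv:2607.28286 (2026).

\bibitem{jl} E.~Jarlebring and G.~Lorentzon, The polynomial set associated with a fixed number of matrix-matrix multiplications, arXiv:2504.01500 (2025).

\bibitem{johansson} F.~Johansson, Computing elementary functions using multi-prime argument reduction, arXiv:2207.02501 (2022).

\bibitem{koblitz} N.~Koblitz, \emph{$p$-adic Numbers, $p$-adic Analysis, and Zeta-Functions}, 2nd ed., Springer, 1984.

\bibitem{moler} C.~Moler and C.~Van Loan, Nineteen dubious ways to compute the exponential of a matrix, twenty-five years later, \emph{SIAM Rev.} 45 (2003), 3--49.

\bibitem{ps} M.~S.~Paterson and L.~J.~Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, \emph{SIAM J. Comput.} 2 (1973), 60--66.

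\bibitem{rw} M.~O.~Rabin and S.~Winograd, Fast evaluation of polynomials by rational preparation, \emph{Comm. Pure Appl. Math.} 25 (1972), 433--458.

\bibitem{sastre} J.~Sastre, Efficient evaluation of matrix polynomials, \emph{Linear Algebra Appl.} 539 (2018), 229--250.

\bibitem{sid} J.~Sastre, J.~Ib\'a\~nez and E.~Defez, Boosting the computation of the matrix exponential, \emph{Appl. Math. Comput.} 340 (2019), 206--220.

\end{thebibliography}
\end{document}
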